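# Bayesian Learning of a Unique Correlated Equilibrium: The Limiting Correlation of Frequencies Is At Most One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Consider a finite game played repeatedly by players who know their own payoffs but perhaps not those of the others. As in Nyarko (1992), suppose that each player always takes a one-period best reply to its beliefs, and that the priors agree on null events. Suppose also that the true game has exactly one correlated equilibrium, which is not pure. We show that the frequencies of each of the two mixing players obey the same central limit theorem as under independent equilibrium play. The joint theorem holds if types and action choices are independent, or if only countably many games are possible, but it fails in general. Whenever the normalized frequencies converge jointly in distribution, the correlation of the limit lies in $[-1/2,1/2]$. Every value in this interval is attained near matching pennies, with a common prior and pure strategies. Along sub-sequences of dates, every joint law with standard normal marginals can occur.

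## 1. Introduction.

Consider a finite game played at dates $1,2,\dots$ by players whose types are private and possibly correlated. Nyarko (1992, 1994) asks that they optimize and that their priors have the same null events. He concludes that limit points of beliefs, and of suitably sampled empirical distributions, are correlated equilibria of the true game. If that game has only one correlated equilibrium, the equilibrium is Nash and the conclusion is a law of large numbers: to first order, the histogram looks as if the players drew independently from their equilibrium mixtures. We ask how much of this survives at the next order, $\sqrt n$.

For games with a unique, non-pure correlated equilibrium there are four answers.

1. Each mixing player **separately** satisfies the usual central limit theorem. No common prior, independence or smoothness is needed (Theorem 5.1).
2. The two players satisfy it **jointly** if types and action choices are independent, or if the true game takes countably many values (Theorem 6.2).
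3. Otherwise their errors may stay correlated forever. If a joint limit law exists, its correlation is at most **one half** in absolute value, and this constant is exact (Theorems 7.1 and 8.2).
4. Along **sub-sequences** of dates there need be no restriction beyond the marginals (Theorem 9.1).

Nyarko's model goes beyond its predecessors in two directions. It allows correlated types, unlike Jordan (1991), and it allows a continuum of payoffs, which the assumption of Kalai and Lehrer (1993) typically excludes. By the second answer, the phenomenon in the third needs both extensions at once.

Earlier work on speed concerns beliefs. Jordan (1992) obtains exponential convergence under independent types and regularity conditions, and Sandroni and Smorodinsky (1999) study the speed of merging. Jordan (1993) shows that fictitious play can correlate frequencies at first order, which Nyarko's theorem rules out here. We know of no earlier limit law for frequencies under Nyarko's assumptions.

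The closest probabilistic work is on conditionally identically distributed sequences; see Berti, Pratelli and Rigo (2004) and Fortini, Petrone and Sporysheva (2018). For a reinforced process with step size $c/n$, Aletti, Crimaldi and Ghiglietti (2019, Theorem 3.3) find that the variance of the sample mean is multiplied by $c^2+(c-1)^2$. The minimum of that expression is a one-dimensional counterpart of our constant. We assume no form for the dynamics. The bound is derived from optimization, and the examples must respect both players' incentives.

Section 2 illustrates the results, and sections 3 to 9 state them formally. The proofs are in the appendix.

## 2. Examples.

**2.1.** Player 1 chooses $a\in\{0,1\}$ and player 2 chooses $b\in\{0,1\}$. Their payoffs are

$$\theta_1(a,b)=a(b-y),\qquad \theta_2(a,b)=b(x-a). \tag{2.1}$$

Player 1 knows $y$ and player 2 knows $x$. Both numbers lie in $J=[\tfrac12-\epsilon,\tfrac12+\epsilon]$, where $0<\epsilon\le 1/10$ is arbitrary. At $x=y=1/2$ the best replies are those of matching pennies.

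A correlated equilibrium gives non-negative expectation to each of
$$a(b-y),\quad (1-a)(y-b),\quad b(x-a),\quad (1-b)(a-x).$$
With weights $1-x,\ x,\ 1-y,\ y$ these four functions sum to zero, so all four constraints bind. Hence in the only correlated equilibrium $a$ and $b$ are independent, with means $x$ and $y$.

Put $\sigma(v)=\sqrt{v(1-v)}$ and
$$X_n=\sum_{t\le n}\frac{a_t-x}{\sigma(x)},\qquad Y_n=\sum_{t\le n}\frac{b_t-y}{\sigma(y)}.$$
If the equilibrium is played independently at every date, $(X_n,Y_n)/\sqrt n$ converges to a pair of independent standard normals.

**2.2. EXAMPLE: Correlation Which Does Not Die Out.** Let $x$ and $y$ be independent and uniform on $J$. Arrange for player 2's actions to be independent draws with mean $y$. Player 2 does not know $y$, but its type contains a plan of action which is correlated with $y$ (see Lemma 8.1). Let $\hat y_{t-1}$ be the expectation of $y$ given $x$ and past play. Player 1 chooses $a_t=1$ with probability approximately
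$$x+\kappa(\hat y_{t-1}-y).$$

When $b=1$ has by chance occurred too often, $\hat y$ tends to be too high, and so $a=1$ also occurs too often. The tilt is of order $t^{-1/2}$. It therefore vanishes from limiting beliefs, but accumulates to order $\sqrt n$ in the counts. A larger $\kappa$ strengthens the tilt, but also makes player 1's actions reveal $y$ faster. The net effect is a limiting correlation of $\kappa/(1+\kappa^2)$.

> **OBSERVATION 1:** The players' frequencies need **NOT** become independent, even when independent play is the only correlated equilibrium.

At $\kappa=1$ the two counts err in the same direction with limiting probability $2/3$. One might hope to do better with another process, or in another game with a unique correlated equilibrium. One cannot.

> **RESULT 1:** No limit law has correlation above $1/2$ in absolute value.

**2.3. EXAMPLE: Sub-Sequences Are Different.** Fix a distant date $n$. Player 1's incentives involve the joint law of $y$ and play, and player 2's involve the joint law of $x$ and play. Neither involves the way in which $x$ and $y$ are coupled **given** the date $n$ history. That coupling, however, governs the dependence between $X_n$ and $Y_n$. By choosing it afresh at a sparse sequence of dates we obtain:

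> **RESULT 2:** A single process can have every coupling of two standard normals as a sub-sequential limit.

## 3. Some Notation.

$\mathcal P(A)$ denotes the probability vectors on a finite set $A$. For vectors, $q\cdot f$ is the inner product and $|q|$ is the $\ell^1$ norm. We write $\Rightarrow$ for convergence in distribution, $\Phi$ for the standard normal distribution function, and $\Delta X_t=X_t-X_{t-1}$. The set of laws on $\mathbb R^2$ with standard normal marginals is $\Gamma$. The correlation of $\Lambda\in\Gamma$ is $\operatorname{corr}\Lambda=\int uv\,\Lambda(du,dv)$.

## 4. The Basic Framework.

**4.1. Players and Types.** There are finitely many players. Player $i$ has a finite action set $S_i$ and a standard Borel type space $T_i$. Put $S=\prod_iS_i$ and $T=\prod_iT_i$. The type $\tau_i$ measurably determines a payoff function $\theta_i:S\to\mathbb R$, and payoffs are uniformly bounded. The **true game** is $\theta=(\theta_i)_i$. The date $t$ action profile is $s_t$, and the history $s^t=(s_1,\dots,s_t)$ is observed by all.

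For $k=(i,a,a')$ with $a,a'\in S_i$, write $i(k)=i$ and
$$D_k(s)=1_{\{s_i=a\}}\,[\theta_i(s)-\theta_i(a',s_{-i})].$$
A **correlated equilibrium** is a $q\in\mathcal P(S)$ with $q\cdot D_k\ge0$ for all $k$.

**4.2. Bayesian Strategy Processes.** Player $i$ has a prior $\mu_i$ on $T\times S^\infty$. Define
$$\mathcal F^i_t=\sigma(\tau_i,s^t,s_{i,t+1}),\qquad p_{it}=\mu_i(s_t=\cdot\mid\mathcal F^i_{t-1}).$$
The priors form a **Bayesian Strategy Process (BSP)** if, for all $k$ and $t$,
$$p_{i(k)t}\cdot D_k\ge0\qquad\mu_{i(k)}\text{-almost surely}. \tag{4.1}$$
This is condition (6.3) of Nyarko (1992). That condition holds the law of the continuation fixed as the current action varies, so for any discount factor it amounts to a one-period best reply.

**4.3. Condition (GGH):** *The true law $\mu^*$ on $T\times S^\infty$ is absolutely continuous with respect to every $\mu_i$.*

This is the weaker of Nyarko's two consistency conditions. If the priors agree on null events, any one of them may serve as $\mu^*$.

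**4.4. Condition (U):** *There is a set $C=\prod_iC_i$, with $\#C_1,\#C_2\ge2$ and all other $C_i$ singletons, such that $\mu^*$-almost surely the true game has exactly one correlated equilibrium, and its support is $C$.*

A unique correlated equilibrium is a Nash equilibrium in which every unused action is strictly suboptimal (Viossat, 2008, Lemma 3). It is either pure or has exactly two mixing players (Rudov, Sandomirskiy and Yariv, 2026, Corollary 1). Conditioning $\mu^*$ on the support preserves (GGH). Hence, up to the names of the players, (U) covers **every** finite game with a unique, non-pure correlated equilibrium.

**4.5. Normalized Frequencies.** Write $a_t=s_{1t}$ and $b_t=s_{2t}$. Let $x\in\mathcal P(S_1)$ and $y\in\mathcal P(S_2)$ be the equilibrium mixtures of the true game. They are random variables.

Fix any $f:S_1\to\mathbb R$ and $g:S_2\to\mathbb R$ which are non-constant on $C_1$ and $C_2$ respectively. Let $\xi,\sigma_1^2$ be the mean and variance of $f$ under $x$, and let $\eta,\sigma_2^2$ be those of $g$ under $y$. Define
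$$X_n=\sum_{t\le n}\frac{f(a_t)-\xi}{\sigma_1},\qquad Y_n=\sum_{t\le n}\frac{g(b_t)-\eta}{\sigma_2},\qquad Z_n=\frac{(X_n,Y_n)}{\sqrt n}.$$
In the games (2.1) we take $f(a)=a$ and $g(b)=b$. All laws in the theorems are computed under $\mu^*$.

## 5. (GGH) Implies a Central Limit Theorem for Each Player.

**5.1. Theorem.** *For any BSP satisfying (GGH) and (U), $X_n/\sqrt n\Rightarrow N(0,1)$ and $Y_n/\sqrt n\Rightarrow N(0,1)$.*

**5.2. Remark.** The hypotheses survive conditioning $\mu^*$ on any event of positive probability. So there is no such event on which the empirical distribution approaches the equilibrium at rate $o(n^{-1/2})$. This lower bound holds however the types are correlated.

## 6. Independence or Countability Implies a Joint Central Limit Theorem.

**6.1. Condition (I):** *Under each $\mu_i$ the types are independent. Given the types and the history, current actions are independent, and the law of player $j$'s action depends on the types only through $\tau_j$.*

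These are conditions (10.1) and (6.4) of Nyarko (1992).

**6.2. Theorem.** *Take a BSP satisfying (GGH) and (U). Suppose either that (I) holds, or that $\theta$ lies $\mu^*$-almost surely in a countable set. Then $Z_n$ converges in distribution to a pair of independent standard normals.*

In the second case the types themselves may be uncountable and arbitrarily correlated.

## 7. The Limiting Correlation Is At Most One Half.

Since $Z_n$ need not converge, we state the bound for the logarithmic averages
$$\Lambda_N=\Big(\sum_{t\le N}\frac1t\Big)^{-1}\sum_{t\le N}\frac1t\,\operatorname{Law}(Z_t).$$
By Theorem 5.1 this sequence is tight and its limit points lie in $\Gamma$.

**7.1. Theorem. (The Bound of One Half).** *For any BSP satisfying (GGH) and (U), every limit point $\Lambda$ of $\{\Lambda_N\}$ satisfies $|\operatorname{corr}\Lambda|\le1/2$. In particular, this holds whenever $Z_n\Rightarrow\Lambda$.*

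The idea is to weight date $t$ by about $t^{-1/2}$. We show that this **doubles** the limiting correlation between the two players' sums. The doubled number is still a correlation, so it is at most one in absolute value.

## 8. The Bound Is Attained.

In our examples all correlation comes from types drawn before play begins. A **plan** for player $i$ is a map $\pi_i$ from finite histories to $S_i$. Call a BSP **pure** if it has a common prior, equal to $\mu^*$, if the types are pairs $\tau_i=(\theta_i,\pi_i)$, and if $s_{it}=\pi_i(s^{t-1})$ at all dates.

**8.1. Lemma.** *Let $P$ be a law of $(\theta,s^\infty)$ whose forecasts $P(s_t=\cdot\mid\theta_i,s^{t-1},s_{it})$ satisfy (4.1). Then there is a pure BSP in which $(\theta,s^\infty)$ has law $P$ and the $p_{it}$ are these same forecasts.*

**8.2. Theorem.** *Let $-1/2\le\rho\le1/2$. There is a pure BSP for the games (2.1), with $x$ and $y$ independent and uniform on $J$, such that*
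$$Z_n\Rightarrow N\left(0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right).$$
*If $\rho\ne0$, then almost surely every action taken is a strict best reply.*

## 9. Sub-Sequential Limits Are Unrestricted.

**9.1. Theorem.** *There is a pure BSP for the games (2.1), with each of $x$ and $y$ uniform on $J$, such that the set of limit points of $\{\operatorname{Law}(Z_n)\}$ is all of $\Gamma$.*

Here $x$ and $y$ need not be independent. The theorem shows that the averaging in Theorem 7.1 cannot be dropped.

## 10. Concluding Remark.

Suppose an observer knows the true game, which satisfies (U), and tests for equilibrium play by counting actions. For one player at a time the usual normal approximation is valid in every BSP satisfying (GGH). For a pooled statistic it may not be. The limit law of $(X_n+Y_n)/\sqrt{2n}$ has variance one under independent play. When $Z_n$ converges, Bayesian learning allows that variance to be any number in $[1/2,3/2]$, and no other.

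We have determined the possible correlations of limit laws, but not the full set of such laws. Nor have we treated players who try to influence future play.

## 11. Appendix. The Proofs.

**Proof of Theorem 5.1.** We first show that the players' private forecasts differ from the equilibrium by a cumulative amount $o(\sqrt n)$. Each player's count is then nearly a martingale under the **other** player's prior. Finally we carry the martingale central limit theorem from that prior over to the true law. We allow weights throughout, because Theorem 7.1 will need them.

Let $y_t$ be the marginal of $p_{1t}$ on $S_2$, let $x_t$ be the marginal of $p_{2t}$ on $S_1$, and put
$$e_t=|x_t-x|+|y_t-y|.$$
Call $(d_t)$ an **$i$-difference** if it is a uniformly bounded martingale difference sequence for $\mu_i$ and $(\mathcal F^i_t)$. The letter $K$ denotes constants which do not depend on the date and may change from line to line.

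**Lemma 5.1.1.** *For each $\varepsilon>0$ there is an event $G$ with $\mu^*(G)>1-\varepsilon$ such that $\nu=\mu^*(\cdot\mid G)$ has the following properties.*

*(i) $\nu\le K\mu_i$ for all $i$, and $\sigma_1,\sigma_2\ge1/K$ holds $\nu$-almost surely.*

*(ii) There are finitely many bounded random variables $\phi_j$ and sequences $(d_{jt})_t$, each an $i$-difference for some $i$, such that $\nu$-almost surely $e_t\le\sum_j\phi_jd_{jt}$ for all $t$.*

**Proof.** Fix a game as in (U). Let $\mathcal K$ be the set of $k=(i,a,a')$ with $i\in\{1,2\}$ and $a,a'\in C_i$. The cone $\{q\ge0:q\cdot D_k\ge0\text{ for all }k\}$ is the ray through the equilibrium. The vector $1_{S\setminus C}+\sum_{k\in\mathcal K}D_k$ is orthogonal to this ray. By Farkas' lemma there are $\alpha_k\ge0$, with $\alpha_k\ge1$ on $\mathcal K$, such that
$$1_{S\setminus C}+\sum_k\alpha_kD_k\le0. \tag{11.1}$$
(Such multipliers go back to Hart and Schmeidler (1989) and Nau and McCardle (1990).)

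Next, there is an $L<\infty$ such that every $p\in\mathcal P(S)$ concentrated on a set $\{s_1=a\}$ satisfies
$$|\operatorname{Marg}_{S_2}p-y|\le L\Big[\sum_{s\notin C}|p(s)|+\sum_{k\in\mathcal K,\ i(k)=1}|p\cdot D_k|\Big], \tag{11.2}$$
and likewise with the two players exchanged. For $a\notin C_1$ this is trivial. For $a\in C_1$ the bracket is a seminorm on the signed vectors supported on $\{s_1=a\}$. It therefore suffices to show that the linear expression $v=\operatorname{Marg}_{S_2}p-p(S)y$ vanishes whenever the bracket does.

If the bracket vanishes, then $v$ is supported on $C_2$ and sums to zero, and adding a multiple of $v$ to $y$ leaves player 1 indifferent on $C_1$. Unused actions are strictly suboptimal, so adding a small multiple gives a Nash equilibrium. Uniqueness forces $v=0$.

The conditions on $(\theta,\alpha,L)$ are semialgebraic, so $\alpha$ and $L$ can be chosen as Borel functions of $\theta$. Put
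$$d_{kt}=D_k(s_t)-p_{i(k)t}\cdot D_k,\qquad d'_{it}=1_{\{s_t\notin C\}}-p_{it}(S\setminus C).$$
These are $i(k)$-differences and $i$-differences respectively. By (4.1), (GGH) and (11.1), $\mu^*$-almost surely
$$1_{\{s_t\notin C\}}+\sum_{k\in\mathcal K}|p_{i(k)t}\cdot D_k|\le-\sum_k\alpha_kd_{kt}.$$
With (11.2) this gives
$$e_t\le-2L\sum_k\alpha_kd_{kt}-L(d'_{1t}+d'_{2t}).$$
Take $G$ to be the event on which $L$, all the $\alpha_k$, $1/\sigma_1$, $1/\sigma_2$ and all the densities $d\mu^*/d\mu_i$ are below a large constant. //

Fix such a $\nu$. Until the end of the proof of Theorem 7.1, $E$, $\|\cdot\|_p$ and convergence in probability refer to $\nu$.

**Lemma 5.1.2.** *Let $\mu$ be a probability with $\nu\le K\mu$, and let $(\mathcal F_t)$ be a filtration. For each $N$ let $(d_{Nt})_{t\le N}$ be real or complex martingale differences for $\mu$ and $(\mathcal F_t)$. Suppose $|d_{Nt}|\le c_{Nt}$, where the constants satisfy $\sup_N\sum_tc_{Nt}^2<\infty$ and $\lim_Nc_{Nt}=0$ for each $t$. Then $E[\phi\sum_td_{Nt}]\to0$ for every bounded $\phi$.*

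**Proof.** Let $\psi_r=E_\mu[\phi\,d\nu/d\mu\mid\mathcal F_r]$ for $r\le\infty$. For finite $r\le N$ the expectation equals
$$E_\mu\Big[(\psi_\infty-\psi_r)\sum_{t\le N}d_{Nt}\Big]+E_\mu\Big[\psi_r\sum_{t\le r}d_{Nt}\Big].$$
The first term is at most $K\|\psi_\infty-\psi_r\|_{L^2(\mu)}$ in modulus, which is small for large $r$. For fixed $r$ the second tends to zero. //

We use two sequences of weights:
$$w_t=1\qquad\text{and}\qquad w_t=2(\sqrt t-\sqrt{t-1}).$$
Put $W_N^2=\sum_{t\le N}w_t^2$. This is $N$ in the first case and $\log N+O(1)$ in the second. By the Burkholder–Doob inequality and Lemma 5.1.1(i), every $i$-difference satisfies
$$\Big\|\max_{n\le N}\Big|\sum_{t\le n}w_td_t\Big|\Big\|_4\le KW_N.$$
Let $R_N=\sum_{t\le N}w_te_t\ge0$. Lemmas 5.1.1(ii) and 5.1.2 now give
$$\|R_N\|_4\le KW_N,\qquad ER_N=o(W_N). \tag{11.3}$$

The sequence $m_t=f(a_t)-x_t\cdot f$ is a 2-difference, and $m'_t=g(b_t)-y_t\cdot g$ is a 1-difference. Moreover
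$$\sigma_1\Delta X_t=m_t+O(e_t),\qquad \sigma_2\Delta Y_t=m'_t+O(e_t). \tag{11.4}$$
So the weighted sums $U_n=\sum_{t\le n}w_t\Delta X_t$ and $V_n=\sum_{t\le n}w_t\Delta Y_t$ satisfy
$$\Big\|\max_{n\le N}(|U_n|+|V_n|)\Big\|_4\le KW_N. \tag{11.5}$$

Since $a_t$ is $\mathcal F^1_{t-1}$-measurable, $f(a_t)m'_t$ is also a 1-difference, and
$$\sigma_1\sigma_2\Delta X_t\Delta Y_t=f(a_t)m'_t-\xi m'_t+O(e_t).$$
Hence, for constants $c_t=O(w_t)$,
$$E\Big|\sum_{t\le N}c_t\Delta X_t\Delta Y_t\Big|=O(W_N). \tag{11.6}$$

The next lemma adapts the usual product-martingale proof of the central limit theorem (see Hall and Heyde, 1980, Chapter 3). The variances need converge only under $\nu$.

**Lemma 5.1.3.** *Let $\nu\le K\mu$. Let $(d_t)$ be uniformly bounded real martingale differences for $\mu$ and $(\mathcal F_t)$, with conditional variances $v_t$. Suppose $W_N^{-2}\sum_{t\le N}w_t^2v_t\to\bar v$ in $\nu$-probability. Put $M_N=W_N^{-1}\sum_{t\le N}w_td_t$. Then for real $u$ and bounded $\phi$,*
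$$E[\phi\,e^{\mathrm iuM_N}]\to E[\phi\,e^{-u^2\bar v/2}].$$

**Proof.** Let $z_{Nt}=\exp(\mathrm iuw_td_t/W_N)$. Its conditional mean under $\mu$ is
$$\hat z_{Nt}=1-\frac{u^2w_t^2v_t}{2W_N^2}+O\Big(\frac{w_t^3}{W_N^3}\Big).$$
For large $N$ the products $\prod_{t\le n}z_{Nt}/\hat z_{Nt}$, $n\le N$, form a uniformly bounded martingale. It starts at one and has increments $O(w_t/W_N)$. By Lemma 5.1.2,
$$E\Big[\phi\,e^{-u^2\bar v/2}\,e^{\mathrm iuM_N}\Big/\prod_{t\le N}\hat z_{Nt}\Big]\to E[\phi\,e^{-u^2\bar v/2}].$$
Finally, $e^{-u^2\bar v/2}/\prod_t\hat z_{Nt}$ is bounded and tends to one in $\nu$-probability. //

Apply the lemma to $m_t$, whose conditional variance is $\sigma_1^2+O(e_t)$. By (11.3), $\bar v=\sigma_1^2$. Taking $\phi=e^{\mathrm ir\sigma_1}$ for real $r$ shows that $(M_N,\sigma_1)\Rightarrow(\sigma_1\zeta,\sigma_1)$, where $\zeta$ is a standard normal independent of $\sigma_1$. From (11.3)–(11.5) we conclude that, under $\nu$,
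$$U_N/W_N\Rightarrow N(0,1),\qquad EU_N^2/W_N^2\to1. \tag{11.7}$$
The same holds for $V_N$.

Now take $w_t=1$. Since $\nu$ is within $\varepsilon$ of $\mu^*$ in total variation and $\varepsilon$ is arbitrary, Theorem 5.1 follows. //

**Proof of Theorem 6.2.** Take $w_t=1$. It suffices to prove the conclusion under $\nu$. In the countable case we may further condition $\nu$ on a value of $\theta$ of positive probability, which preserves (i) and (ii) of Lemma 5.1.1.

In both cases there are uniformly bounded functions $\hat\xi_t$ of $s^{t-1}$ alone such that
$$E\sum_{t\le N}|\hat\xi_t-\xi|=o(\sqrt N).$$
In the countable case $\xi$ is now a constant, and we take $\hat\xi_t=\xi$. Under (I), Bayes' rule shows that types remain independent given the history. So $x_t$ depends only on $s^{t-1}$, and by (11.3) we may take $\hat\xi_t=x_t\cdot f$.

Let $\xi_t=E[f(a_t)\mid s^{t-1}]$, and let $\iota_t$ be the sign of $\xi_t-\hat\xi_t$. Then $\iota_tm_t$ is a 2-difference. By (11.3) and Lemma 5.1.2,
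$$E\sum_{t\le N}|\xi_t-\hat\xi_t|=E\sum_{t\le N}\iota_t\big(f(a_t)-\hat\xi_t\big)=E\sum_{t\le N}\iota_tm_t+o(\sqrt N)=o(\sqrt N).$$
Thus $E\sum_{t\le N}|\xi_t-\xi|=o(\sqrt N)$. The same holds for $\eta_t=E[g(b_t)\mid s^{t-1}]$ and $\eta$.

Fix real $u_1,u_2$ and put $d_t=u_1(f(a_t)-\xi_t)+u_2(g(b_t)-\eta_t)$. These are martingale differences for $\nu$ and the public history, and
$$E\sum_{t\le N}\big|d_t-u_1\sigma_1\Delta X_t-u_2\sigma_2\Delta Y_t\big|=o(\sqrt N).$$

The frequencies of $a_t$ and $b_t$ converge in probability to $x$ and $y$, by (11.3) and the martingale law of large numbers. Together with (11.6) this gives
$$N^{-1}\sum_{t\le N}d_t^2\to u_1^2\sigma_1^2+u_2^2\sigma_2^2.$$
The average conditional variance has the same limit, by the same law of large numbers.

Apply Lemma 5.1.3 with $\mu=\nu$ and $\phi=e^{\mathrm i(r_1\sigma_1+r_2\sigma_2)}$. It shows that $(\sigma_1X_N/\sqrt N,\ \sigma_2Y_N/\sqrt N,\ \sigma_1,\sigma_2)$ converges in distribution to $(\sigma_1\zeta_1,\sigma_2\zeta_2,\sigma_1,\sigma_2)$. Here $\zeta_1,\zeta_2$ are standard normals, independent of each other and of $(\sigma_1,\sigma_2)$. Dividing by $\sigma_1$ and $\sigma_2$ completes the proof. //

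**Proof of Theorem 7.1.** With unit weights, (11.5) gives $\|X_t\|_4+\|Y_t\|_4\le K\sqrt t$. From now on take $w_t=2(\sqrt t-\sqrt{t-1})$. Define $P_0=Q_0=0$ and
$$P_n=\sigma_1\Big(U_n-\frac{2X_n}{\sqrt n}\Big),\qquad Q_n=\sigma_2\Big(V_n-\frac{2Y_n}{\sqrt n}\Big).$$
Since $\sum_{t\le n}w_t=2\sqrt n$, the unknown means cancel:
$$P_n=\sum_{t\le n}\Big(w_t-\frac2{\sqrt n}\Big)f(a_t),\qquad Q_n=\sum_{t\le n}\Big(w_t-\frac2{\sqrt n}\Big)g(b_t).$$
So $P_n$ and $Q_n$ are functions of the history, known to **both** players.

Put $\gamma_1=0$, and for $t\ge2$ put $\gamma_t=2w_t/\sqrt{t-1}=2/t+O(t^{-2})$. Start from
$$\Delta(UV)_t=w_t\Delta X_t\,V_{t-1}+w_t\Delta Y_t\,U_{t-1}+w_t^2\Delta X_t\Delta Y_t,$$
and express $U_{t-1}$ and $V_{t-1}$ through $P_{t-1}$ and $Q_{t-1}$. Summing gives the identity
$$U_NV_N=\sum_{t\le N}\gamma_t\Delta(XY)_t+\sum_{t\le N}(w_t^2-\gamma_t)\Delta X_t\Delta Y_t+A_N, \tag{11.8}$$
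where
$$A_N=\frac1{\sigma_1\sigma_2}\sum_{t\le N}w_t\big[(f(a_t)-\xi)Q_{t-1}+(g(b_t)-\eta)P_{t-1}\big].$$

We have $\|\Delta(XY)_t\|_2=O(\sqrt t)$ and $\|X_tY_t\|_2=O(t)$. Replace $\gamma_t$ by $2/t$ in the first sum of (11.8), and sum by parts. This shows that the sum equals
$$2\sum_{t\le N}X_tY_t/t^2$$
plus a term bounded in $L^2$. The second sum in (11.8) is $O(\log N)$ pointwise, and its expectation is $O(W_N)$ by (11.6). These facts and (11.5) also show that $\|A_N\|_2\le KW_N^2$.

**Claim.** $EA_N=o(W_N^2)$.

**Proof of Claim.** The weights decrease and $w_n\ge n^{-1/2}$. Summation by parts in $X_n=\sum_{t\le n}\Delta U_t/w_t$ therefore gives $|X_n|\le2\sqrt n\max_{t\le n}|U_t|$. Hence $|P_n|\le K\max_{t\le n}|U_t|$, and similarly for $Q_n$.

Fix $L\ge1$. The constants $K$ below do not depend on $L$. By (11.5), the event
$$B=\Big\{\max_{n\le N}\max(|P_n|,|Q_n|)\le LW_N\Big\}$$
has $\nu(B^c)\le KL^{-4}$. Let $P'_n=P_n1_{\{|P_n|\le LW_N\}}$, define $Q'_n$ in the same way, and put
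$$A'_N=\frac1{\sigma_1\sigma_2}\sum_{t\le N}w_t\big[m_tQ'_{t-1}+m'_tP'_{t-1}\big].$$
The two parts of this sum are martingales under $\mu_2$ and $\mu_1$ respectively, with increments at most $KLW_Nw_t$. Hence $\|A'_N\|_2\le KLW_N^2$, and Lemma 5.1.2 gives $EA'_N=o(W_N^2)$.

On $B$, (11.4) gives $|A_N-A'_N|\le KLW_NR_N$. On $B^c$ we use the Cauchy–Schwarz inequality. The result is
$$E|A_N-A'_N|\le KLW_N\,ER_N+KW_N^2/L.$$
By (11.3), $\limsup_N|EA_N|/W_N^2\le K/L$. Now let $L\to\infty$. //

Taking expectations in (11.8), we obtain the doubling formula
$$E[U_NV_N]=2\sum_{t\le N}\frac1t\,E\Big[\frac{X_tY_t}{t}\Big]+o(\log N). \tag{11.9}$$
By (11.7) and the Cauchy–Schwarz inequality, the left side is at most $(1+o(1))\log N$ in absolute value. So the logarithmic averages $\Lambda^\nu_N$, formed under $\nu$, satisfy
$$\limsup_N\Big|\int uv\,d\Lambda^\nu_N\Big|\le\frac12.$$

It remains to return to $\mu^*$. Suppose $\Lambda_N\to\Lambda$ along a sub-sequence. Along a further sub-sequence $\Lambda^\nu_N$ converges to some $\Lambda^\nu\in\Gamma$. Its fourth moments are bounded, so $|\operatorname{corr}\Lambda^\nu|\le1/2$.

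The measure $\Lambda-\mu^*(G)\Lambda^\nu$ is non-negative, and each of its marginals is $1-\mu^*(G)$ times the standard normal. Its integral of $|uv|$ is therefore at most $\varepsilon$. Hence $|\operatorname{corr}\Lambda|\le1/2+\varepsilon$ for every $\varepsilon>0$. //

**Proof of Lemma 8.1.** We use a variant of Kuhn's (1953) construction, hiding the true path among decoys. Under $P$, let $\chi_i(\cdot\mid\theta_i,s^{t-1})$ be the conditional law of $s_{it}$, and let $\bar\chi_i(\cdot\mid\theta_i,s^{t-1},s_{it})$ be that of $s_{-it}$.

Draw $(\theta,s^\infty)$ from $P$ and set $\pi_i(s^{t-1})=s_{it}$ for all $i$ and $t$. At each history $h$ off the drawn path, draw $\pi_i(h)$ independently from $\chi_i(\cdot\mid\theta_i,h)$. The resulting law of types and play is the common prior.

Condition on $\theta_i$. The joint probability of a history $s^N$ and of given values of $\pi_i$ at all histories of length less than $N$ is
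$$\prod_{h:\ \text{length}<N}\chi_i(\pi_i(h)\mid\theta_i,h)\ \cdot\ \prod_{t\le N}1_{\{s_{it}=\pi_i(s^{t-1})\}}\,\bar\chi_i(s_{-it}\mid\theta_i,s^{t-1},s_{it}).$$
The first product does not involve $s^N$, and the second sums to one over $s^N$. The second is therefore the conditional law of $s^N$ given these values of $\pi_i$.

So for every $N\ge t$, knowledge of these values leaves the date $t$ forecast equal to $\bar\chi_i$. Martingale convergence as $N\to\infty$ gives the same conclusion for the whole plan. //

**Proof of Theorem 8.2.** By Lemma 8.1 it suffices to construct the law of $(x,y,s^\infty)$. For $\rho=0$ use independent equilibrium play.

Negative values reduce to positive ones. Given a process $(x',y',a',b')$, put
$$(x,y,a,b)=(1-y',\ x',\ 1-b',\ a').$$
This exchanges the two players' incentive constraints and gives $(X_n,Y_n)=(-Y'_n,X'_n)$. So let $\rho=\kappa/(1+\kappa^2)$ with $0<\kappa\le1$.

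*The process.* Suppose the law is defined through date $t-1$. Let $\hat y_{t-1}$ and $\omega_{t-1}$ be the mean and variance of $y$ given $(x,s^{t-1})$. Put
$$\lambda_t=\frac{\kappa\,\sigma(x)}{\sigma(\hat y_{t-1})},\qquad r_t(v)=x-\lambda_t(v-\hat y_{t-1}),\qquad \delta_t=2^{-t}\lambda_t\omega_{t-1}.$$
(The form of $r_t$ is borrowed from the insider's strategy in Kyle (1985).) Write $B(1;v)=v$ and $B(0;v)=1-v$. Given $(x,y,s^{t-1})$, let $(a_t,b_t)=(a,b)$ with probability
$$B(a;r_t(y))\,B(b;y)+(2a-1)(2b-1)\,\delta_t. \tag{11.10}$$

For $v\in J$ we have $r_t(v)\in[0.19,0.81]$. So the product in (11.10) exceeds $0.07$, while $\delta_t\le0.011\cdot2^{-t}$. All four probabilities are thus positive, and $\omega_t>0$ at every date. The conditional means of $a_t$ and $b_t$ are $r_t(y)$ and $y$, and their conditional covariance is $\delta_t$.

*Incentives.* Given $(x,y,s^{t-1})$, both $a_t(b_t-y)$ and $(1-a_t)(y-b_t)$ have expectation $\delta_t>0$. Averaging over $x$ shows that player 1's actions are strict best replies.

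Given $(x,s^{t-1})$, the mean of $a_t$ is $x$. Both $b_t(x-a_t)$ and $(1-b_t)(a_t-x)$ then have expectation $\lambda_t\omega_{t-1}-\delta_t>0$. So player 2's actions are also strict best replies.

*The posterior mean.* Comparing $\hat y_n$ with the sample mean of the $b_t$ gives
$$E(\hat y_n-y)^2\le1/(4n). \tag{11.11}$$
Hence $r_t(y)\to x$ and $\lambda_t\to\kappa\sigma(x)/\sigma(y)$ in $L^2$. Put
$$\alpha_t=\frac{a_t-r_t(y)}{\sigma(x)},\qquad \beta_t=\frac{b_t-y}{\sigma(y)}.$$
These are bounded martingale differences for the filtration generated by $(x,y,s^t)$. Their conditional covariance matrix tends to the identity in $L^1$.

Given $(x,s^n)$, the density of $y$ at $v\in J$ is proportional to $\exp(\ell_n(v)+k_n(v))$, where
$$\ell_n(v)=\sum_{t\le n}\log\big[B(a_t;r_t(v))\,B(b_t;v)\big].$$
The correction $k_n$ comes from the summable terms $\delta_t$. It and its derivative are bounded uniformly in $n$. On $J$ we have $\ell_n''\le-n$ and $|\ell_n'''|\le Kn$. Differentiating, and using the orthogonality of martingale differences, we find
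$$\ell_n'(y)=\sum_{t\le n}\Big[\frac{b_t-y}{\sigma(y)^2}-\frac{\lambda_t(a_t-r_t(y))}{\sigma(r_t(y))^2}\Big]=\frac1{\sigma(y)}\sum_{t\le n}(\beta_t-\kappa\alpha_t)+o_p(\sqrt n),$$
$$-\frac{\ell_n''(y)}n=\frac1n\sum_{t\le n}\Big[\frac{(b_t-y)^2}{\sigma(y)^4}+\frac{\lambda_t^2(a_t-r_t(y))^2}{\sigma(r_t(y))^4}\Big]=\mathcal I+o_p(1),$$
where $\mathcal I=(1+\kappa^2)/\sigma(y)^2$.

The sequence $G_n=\ell_n'(y)/\sqrt n$ is tight. In the variable $h=\sqrt n(v-y)$, the posterior density is proportional to
$$F_n(h)=1_J(y+h/\sqrt n)\,\exp\big\{(\ell_n+k_n)(y+h/\sqrt n)-(\ell_n+k_n)(y)\big\}.$$
Almost surely $y$ is interior to $J$. By Taylor's formula, $F_n(h)-\exp(hG_n-\mathcal Ih^2/2)$ tends to zero in probability, uniformly on bounded sets of $h$. Also $F_n(h)\le K\exp(hG_n-h^2/2)$ for all $h$. Therefore
$$\sqrt n(\hat y_n-y)=\frac{\int hF_n(h)\,dh}{\int F_n(h)\,dh}=\frac{G_n}{\mathcal I}+o_p(1).$$
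It follows that
$$\frac{\kappa(\hat y_n-y)}{\sigma(\hat y_n)}=\frac\rho n\sum_{t\le n}(\beta_t-\kappa\alpha_t)+\zeta_n, \tag{11.12}$$
where $\sqrt n\,\zeta_n\to0$ in probability. By (11.11), $\sqrt n\,\zeta_n$ is bounded in $L^2$, so the convergence also holds in $L^1$.

*The limit law.* We have $\Delta Y_t=\beta_t$ and $\Delta X_t=\alpha_t+\kappa(\hat y_{t-1}-y)/\sigma(\hat y_{t-1})$. Let $H_{nt}=\sum_{j=t}^{n-1}1/j$. Summing (11.12) gives
$$X_n=\sum_{t\le n}\big[(1-\rho\kappa H_{nt})\,\alpha_t+\rho H_{nt}\,\beta_t\big]+o_p(\sqrt n).$$
Now $\max_tH_{nt}=O(\log n)$, while $n^{-1}\sum_tH_{nt}\to1$ and $n^{-1}\sum_tH_{nt}^2\to2$.

So, up to $o_p(1)$, $Z_n$ is the sum of a martingale array with uniformly vanishing increments. Its accumulated conditional covariance matrix converges in probability to a constant matrix. The diagonal entries are
$$1-2\rho\kappa+2\rho^2(1+\kappa^2)=1\qquad\text{and}\qquad1,$$
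and the off-diagonal entry is $\rho$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied to linear combinations, completes the proof. //

**Proof of Theorem 9.1.** A copula is a law on $[0,1]^2$ with uniform marginals. Copulas with continuous, strictly positive densities are dense: take Bernstein approximations and mix them with the uniform law. Choose a sequence $c_k$ of such copulas, and independent pairs $(z_k,z'_k)$ with laws $c_k$, so that the laws $\Lambda^{(k)}$ of $(-\Phi^{-1}(z_k),-\Phi^{-1}(z'_k))$ have every element of $\Gamma$ as a limit point.

*The process.* We construct dates $0=n_0<n_1<\cdots$ and provisional parameters $(x^k,y^k)$. Start with $(x^0,y^0)$ uniform on $J^2$. At stage $k\ge1$, given all earlier draws, let the $a_t$ and $b_t$ for $n_{k-1}<t\le n_k$ be independent, with means $x^{k-1}$ and $y^{k-1}$.

Let $F_k$ and $\tilde F_k$ be the conditional distribution functions of $x^{k-1}$ and $y^{k-1}$ given $s^{n_k}$. With $(z_k,z'_k)$ independent of everything so far, put
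$$x^k=F_k^{-1}(z_k),\qquad y^k=\tilde F_k^{-1}(z'_k).$$
Since $z_k$ and $z'_k$ are uniform,
$$(x^k,s^{n_k})\overset d=(x^{k-1},s^{n_k}),\qquad (y^k,s^{n_k})\overset d=(y^{k-1},s^{n_k}). \tag{11.13}$$
By induction, $(x^k,y^k)$ has a continuous, strictly positive density on $J^2$ given $s^{n_k}$.

*The choice of dates.* We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) in the following form. Take $n$ independent draws from two independent coins with biases $(v,v')$, and a prior density which is continuous and positive near $(v,v')$. Then the posterior approaches, in total variation and in probability, the normal law centered at the sample means with covariance $n^{-1}\operatorname{diag}(\sigma(v)^2,\sigma(v')^2)$.

Apply this given each of the finitely many values of $s^{n_{k-1}}$. Let $\bar a$ and $\bar b$ be the sample means at date $n_k$. Convergence of the posterior quantiles shows that, as $n_k\to\infty$ with the earlier stages fixed,
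$$\sqrt{n_k}\Big(\frac{\bar a-x^k}{\sigma(x^k)},\ \frac{\bar b-y^k}{\sigma(y^k)}\Big)\Rightarrow\Lambda^{(k)}. \tag{11.14}$$
Choose $n_k>(k+1)^2n_{k-1}$ so large that the law of the left side is within $1/k$ of $\Lambda^{(k)}$ in the Prokhorov metric.

*Passing to the limit.* The construction and (11.13) give, by induction,
$$P(a_t=1\mid x^k,s^{t-1},b_t)=x^k\qquad\text{for all }t\le n_{k+1}. \tag{11.15}$$
So both $x^k$ and $x^{k+1}$ are within $\frac12n_{k+1}^{-1/2}$, in $L^2$, of the sample mean of the $a_t$ at date $n_{k+1}$. Hence $x^k$ converges in $L^2$ to some $x$, and
$$\|x-x^k\|_2\le2n_{k+1}^{-1/2}=o(n_k^{-1/2}). \tag{11.16}$$
In the same way $y^k$ converges to some $y$. We take $(x,y)$ as the true game.

By (11.13), $(x,s^t)$ has the law of $(x^k,s^t)$ whenever $n_k\ge t$. Thus $x$ is uniform on $J$, and (11.15) holds at every date with $x$ in place of $x^k$. Player 2 is therefore always indifferent. The same argument applies to $y$ and player 1, so Lemma 8.1 supplies a pure BSP.

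By (11.14) and (11.16), the distance between $\operatorname{Law}(Z_{n_k})$ and $\Lambda^{(k)}$ tends to zero. Every element of $\Gamma$ is therefore a limit point. By Theorem 5.1 there are no others. //
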